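\documentclass{article}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\vspace{4mm}\noindent\textbf{#1}.}
\newcommand{\step}[1]{\medskip\noindent\textit{#1.}}

\title{Finitely many quantiles suffice in the Dynkin--Ferguson theorem for monotone exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P_\theta(dx)=e^{\eta(\theta)T(x)-A(\theta)}\mu(dx)$, $\theta\in\R$, be an exponential family on the real line, with $\eta$, $T$ and $\mu$ unknown and $T$ monotone. By a theorem of Dynkin and Ferguson, if it is a location family then it is Gaussian or log-gamma. We prove that there is a finite set $S\subset(0,1)$, the same for all such families, for which this conclusion holds as soon as $P_\theta$ has an $\alpha$-quantile of the form $\theta+b_\alpha$ for every $\alpha\in S$, the constants $b_\alpha$ being unspecified. In fact almost every sequence of levels has an initial segment with this property; we obtain no numerical bound on its length. As a consequence, a non-degenerate natural exponential family with open parameter space is Gaussian if the differences of its quantiles at the levels in $S$ are constant. If it lives on $(0,\infty)$ and their ratios are constant, it is gamma. The levels cannot be arbitrary. Two are never enough, and discrete families show that for every $n\geq2$ the $n$-tuples which fail are dense in $(0,1)^n$.

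\textsc{Keywords:} Characterization of normal and gamma laws, general exponential families, location families, quantiles, small divisors.

\vspace{2mm}\noindent
\textsc{MSC2020 classification:} 62E10, 60E05, 45G15.
\end{abstract}

\section{Introduction}

Let $\mu$ be a $\sigma$-finite Borel measure on the real line, let $T:\R\to\R$ be non-decreasing, and let $\eta$ and $A$ be real functions such that
\begin{equation}\label{EF}
P_\theta(dx)=e^{\eta(\theta)T(x)-A(\theta)}\mu(dx),\quad\theta\in\R,
\end{equation}
are probabilities. We call $(P_\theta)$ a \emph{monotone exponential family}. For example, the laws of $\theta+Z$ have this form when $Z$ is Gaussian, with $T(x)=x$. They also have it when $Z=c+d\log Y$, where $d\neq0$ and $Y$ has a gamma law, with $T(x)=de^{x/d}$. We call these two kinds of location families \emph{classical}. By a theorem of Dynkin (1951) and Ferguson (1962), no other one-parameter exponential family is a location family; see also Lindley (1958), and Borges and Pfanzagl (1965) for arbitrary groups of transformations.

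Say that the level $\alpha\in(0,1)$ is \emph{equivariant}, with \emph{offset} $b$, if
\begin{equation}\label{equi}
P_\theta((-\infty,\theta+b))\leq\alpha\leq P_\theta((-\infty,\theta+b]),\quad\theta\in\R.
\end{equation}
For continuous laws this means that $X-b$ is an exact confidence bound for $\theta$. In a location family every level is equivariant. How many levels does the Dynkin--Ferguson theorem really need?

Piccioni, Ko\l odziejek and Letac (2020) showed that a single level is enough in two cases where $\eta$ and $T$ are given in advance. The first is $\eta(\theta)=\theta$, $T(x)=x$, and the second, after taking logarithms, is $\eta(\theta)=-e^{-\theta}$, $T(x)=e^x$. The first case with $\alpha=1/2$ is due to Letac, Mattner and Piccioni (2018), and Barnes \textit{et al.} (2023) proved a Bayesian form of it. In all these works the only unknown is $\mu$, and \eqref{equi} is a linear convolution equation, which the first two papers solve by the theorem of Deny (1960). Bar-Lev and Hoessly (2026) characterize the Gaussian family without prescribing a quantile curve, but they use the medians for an unbounded sequence of sample sizes.

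The force of the Dynkin--Ferguson theorem is that it finds $\eta$ and $T$ as well. Our main result says that finitely many levels are enough for this. Call a finite set $S$ of at least two levels \emph{rigid} if every monotone exponential family for which all the levels in $S$ are equivariant, with whatever offsets, is a classical location family.

\head{Theorem 1}
Rigid sets exist. More precisely, for almost every sequence $(\alpha_j)_{j\geq1}$ in $(0,1)$, with respect to the product of uniform laws, there is an $n$ such that $\{\alpha_1,\ldots,\alpha_n\}$ is rigid.

\medskip
Thus a fixed finite set of levels works for all the families \eqref{EF} at once. No density, no continuity of $\eta$ or $T$, and no bound on the shape of the laws is assumed. On the other hand we do use the monotonicity of $T$, which is not needed when all the levels are equivariant.

Our second result concerns natural exponential families. Let $Q$ be a measure on an open interval $J$, not concentrated at a point, and suppose that the set $\Theta$ where $L(t)=\int e^{ty}Q(dy)$ is finite is open and non-empty. Let $q_\alpha(t)$ be the smallest $\alpha$-quantile of $Q_t(dy)=e^{ty}Q(dy)/L(t)$.

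\head{Theorem 2}
Let $S$ be rigid, let $(Q_t)_{t\in\Theta}$ be as above, and let $\phi$ be an increasing homeomorphism of $J$ onto $\R$. Suppose that $\phi(q_\alpha(t))-\phi(q_{\alpha'}(t))$ does not depend on $t$, for all $\alpha,\alpha'\in S$. Then $(Q_t)$ is a Gaussian family or an affine image of a gamma family. It is Gaussian if $J=\R$ and the differences $q_\alpha-q_{\alpha'}$ are constant. It is gamma if $J=(0,\infty)$ and the ratios $q_\alpha/q_{\alpha'}$ are constant.

\medskip
One might expect any sufficiently large and well spread set of levels to be rigid. This is false, so the words ``almost every'' cannot be removed from Theorem 1.

\head{Proposition 1}
No set of two levels is rigid. For every $\delta>0$ there is an infinite set of levels which meets every subinterval of $(0,1)$ of length $\delta$ and has no rigid subset. In particular, for every $n\geq2$ the non-rigid $n$-tuples are dense in $(0,1)^n$.

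\head{Proof of Proposition 1}
Let $\alpha<\alpha'$ and let $Q$ be the Lebesgue measure on $(0,1)$. Then $q_{\alpha'}\circ q_\alpha^{-1}$ is an increasing homeomorphism of $(0,1)$ which moves every point to the right, so it is conjugate to a translation. This gives a $\phi$ with $\phi(q_{\alpha'}(t))-\phi(q_\alpha(t))=1$. Since the conclusion of Theorem 2 fails, $\{\alpha,\alpha'\}$ is not rigid.

Next let $Q$ put the mass $e^{-(rj)^2/2}$ at $rj$, $j\in\mathbb Z$, and set $\beta_m=Q_0((-\infty,rm])$. Since $Q_{t+r}$ is $Q_t$ translated by $r$, we have $q_{\beta_m}(t)=r(m+\lceil t/r\rceil)$. By Theorem 2 no subset of $\{\beta_m:m\in\mathbb Z\}$ is rigid. The largest gap of this set tends to $0$ with $r$. $\square$

\medskip
We do not know the smallest size of a rigid set, nor whether large non-rigid sets are always due to families with atoms.

The theorems are proved in the next section. Since \eqref{equi} is now a non-linear system, Deny's theorem no longer applies. Its place is taken by the following local result. A \emph{model} is a function
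\begin{equation}\label{model}
g(z)=\exp\Big\{p_0+p_1z-\lambda\int_0^zw(s)ds\Big\},\qquad w(z)=\int_0^ze^{\kappa s}ds,
\end{equation}
where $p_0,p_1,\kappa\in\R$ and $\lambda>0$. Equivalently, $(\log g)''=-\lambda e^{\kappa z}$. We put $G(z)=\int_0^zg$. The model has \emph{size} $N\geq2$ if $e^{\kappa}$, $\lambda$ and the values of $g$ on $[0,1]$ all lie in $[1/N,N]$.

For $u\in(0,1)^k$, a family \eqref{EF} is \emph{of type} $u$ if two levels $\alpha^-<\alpha^+$ are equivariant with offsets $0$ and $1$, and the $k$ levels $\alpha^-+u_i(\alpha^+-\alpha^-)$ are equivariant too. For a function of $(\theta,x)$ write
$$\Delta F=F(\theta',x')-F(\theta',x)-F(\theta,x')+F(\theta,x).$$
The family is \emph{$\eps$-close} to the model $g$ if
\begin{equation}\label{close1}
\Big|\frac{P_\theta((\theta,\theta+z])}{\alpha^+-\alpha^-}-G(z)\Big|\leq\eps
\end{equation}
for $z\in[0,1]$ and $\theta$ outside a countable set, and if
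\begin{equation}\label{close2}
\big|\Delta\{\eta(\theta)T(x)-\log g(x-\theta)\}\big|\leq\eps
\end{equation}
whenever $\theta,\theta',x,x'$ lie in an interval of length $2$.

\head{Proposition 2}
There are absolute constants $k$ and $M$ such that for almost every $u\in(0,1)^k$ there is an $\eps_0>0$ with the following property. If a family of type $u$ is $\eps$-close to a model of size $N$, with $0<\eps\leq\min(\eps_0,N^{-M})$, then it is classical.

\medskip
The obstacle, visible in Proposition 1, is that a perturbation whose period nearly divides all the offsets can hardly be detected. We overcome it by an iteration with superlinear convergence, in the tradition of small divisor problems; compare Moser (1990) on commuting circle maps. Here the highest frequencies are controlled by monotonicity instead of smoothness. Theorem 1 then follows by a compactness argument, which starts from the link between total positivity and log-concavity (Schoenberg (1951)). The log-gamma laws degenerate as the shape parameter tends to zero, and this limit needs a separate analysis. It is there that the polynomial dependence on $N$ in Proposition 2 is used.

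\section{Proofs}

We begin with some remarks on a family satisfying \eqref{equi}. The laws $P_\theta$ are mutually equivalent, and their common support is unbounded on both sides. For $\theta$ outside a countable set, $\theta+b$ is not an atom and \eqref{equi} holds with equalities. In particular the offsets increase strictly with the levels. Since $P_\theta$ depends on $\theta$, the function $T$ is not $\mu$-a.e.\ constant, and so $P_\theta((-\infty,x])$ is a strictly decreasing function of $\eta(\theta)$. For $\theta<\theta'$ we have $P_{\theta'}((-\infty,\theta+b])\leq\alpha\leq P_\theta((-\infty,\theta+b])$. Hence \emph{$\eta$ is non-decreasing}. Finally, we are free to add constants to $\eta$ and $T$, changing $\mu$ and $A$ accordingly, and to multiply them by reciprocal positive constants.

The letter $C$ denotes absolute constants which may change from line to line. Given a model of size $N$ and $\omega\in\R$, let $\mathcal Y_\omega$ be the space of complex solutions of
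\begin{equation}\label{ode}
\partial(\partial-\kappa)(\partial-i\omega)(\partial-i\omega-\kappa)y=0,\qquad\partial=d/dz.
\end{equation}
It contains the functions
\begin{equation}\label{high}
y(z)=c_1+c_2w(z)+i\omega e^{i\omega z}(c_3+c_4w(z)).
\end{equation}
We call $(y,y',y'',y''')(z)$ the jet of $y$ at $z$. We use two systems of coordinates $c\in\mathbb C^4$ on $\mathcal Y_\omega$: the coefficients in \eqref{high} when $|\omega|\geq1$, and the jet at $0$ when $|\omega|\leq2$. Put $\Psi(z)=\int_0^zgy$. The next two lemmas hold for both systems.

\head{Lemma 1}
There is an absolute constant $\beta>0$ such that, for $|c|=1$ and $0<\delta<1$, the set $Z=\{z\in[0,1]:|\Psi(z)|\leq\delta\}$ has Lebesgue measure at most $N^C\delta^\beta$.

\head{Proof of Lemma 1}
Let $m>0$ be the measure of $Z$ and let $\Lambda=N(2+|\omega|)$. Solving \eqref{ode} as four successive first order equations, we see that the norms of the jets of $y$ at any two points of $[-2,2]$ agree up to a factor $\Lambda^C$. They also agree with $|c|$ up to such a factor. For the coordinates \eqref{high} this follows from
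$$\partial(\partial-\kappa)y=i\omega e^{i\omega z}(\partial+i\omega)(\partial+i\omega-\kappa)(c_3+c_4w),$$
because $(\partial+i\omega)(\partial+i\omega-\kappa)$ has determinant $\omega^2(\omega^2+\kappa^2)\geq1$ on the span of $1$ and $w$. Consequently, on $[0,1]$,
$$\max_{1\leq j\leq4}|\Psi^{(j)}|\geq\Lambda^{-C},\qquad|\Psi^{(5)}|\leq\Lambda^C.$$
Divide $[0,1]$ into intervals of equal length $r$. One of them contains five points of $Z$ at mutual distances at least $mr/5$. Lagrange interpolation at these points and Rolle's theorem give $\Lambda^{-C}\leq C\delta(mr)^{-4}+2r\Lambda^C$. Taking $r$ of the order of a sufficiently negative power of $\Lambda$, we get
\begin{equation}\label{sub1}
m\leq\Lambda^C\delta^{1/4}.
\end{equation}
This settles the case $|\omega|\leq2$.

For $|\omega|\geq1$, integration by parts shows that $\Psi$ differs by at most $N^C/|\omega|$ from $\Psi_1+e^{i\omega z}\Psi_2$, where
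$$\Psi_1(z)=\int_0^zg\,(c_1+c_2w)-c_3g(0),\qquad\Psi_2=g\,(c_3+c_4w).$$
Both functions have derivatives bounded by $N^C$. Put $\delta'=\delta+1/|\omega|$ and take now $r=1/\lceil|\omega|\rceil$. The intervals in which $Z$ has relative measure at least $m/2$ have total length at least $m/2$. Each contains two points of $Z$ at which the values of $e^{i\omega z}$ differ by at least $m/C$, so that $|\Psi_2|\leq N^C\delta'/m$ on it. Using two points at distance at least $m/2$, and $w'\geq1/N$, we obtain $|c_3|+|c_4|\leq N^C\delta'/m^2$. Hence $|\Psi_1|\leq N^C\delta'/m^2$ on $Z$.

Choose $z_1<\cdots<z_4$ in $Z$ at mutual distances at least $m/4$. The increments of $\Psi_1$ on $[z_1,z_2]$ and $[z_3,z_4]$ give $|c_1+c_2\bar w|\leq N^C\delta'/m^3$ for two mean values $\bar w$ of $w$ which differ by at least $m/(4N)$. Therefore $1=|c|\leq N^C\delta'/m^4$, that is
\begin{equation}\label{sub2}
m\leq N^C(\delta+1/|\omega|)^{1/4}.
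\end{equation}
With $C$ as in \eqref{sub1}, use \eqref{sub1} if $(2+|\omega|)^C\leq\delta^{-1/8}$, and \eqref{sub2} otherwise. $\square$

\head{Lemma 2}
For every $\gamma\in(0,1)$ there are $k$ and $M_0$ such that for almost every $u\in(0,1)^k$ the following holds for all integers $\Omega\geq\Omega_0(u)$. If $g$ is a model of size $\Omega^{1/M_0}$ and $b_1,\ldots,b_k\in[0,1]$ satisfy $|G(b_i)-u_i|\leq\Omega^{-1-2\gamma}$, then
$$\max_i|\Psi(b_i)|\geq\Omega^{-\gamma}|c|\qquad\text{for all }|\omega|\leq\Omega,\ c\in\mathbb C^4.$$

\head{Proof of Lemma 2}
Let $N=\Omega^{1/M_0}$ with $M_0\geq1$, and let $|c|=1$. The admissible vectors $(p_0,p_1,\lambda,\kappa,\omega,c)$ lie in a ball of radius $\Omega^C$ in $\R^{13}$. Two of them at distance $\Omega^{-C}$ give pairs $(G,\Psi)$ which differ by at most $\Omega^{-3}$ on $[0,1]$. So there is a list of at most $\Omega^C$ admissible pairs $(G^\circ,\Psi^\circ)$ approximating all the others within $\Omega^{-3}$.

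If the conclusion fails for $u$ and $\Omega$, there is a pair in the list such that, for every $i$,
$$|G^\circ(b_i)-u_i|\leq2\Omega^{-1-2\gamma},\qquad|\Psi^\circ(b_i)|\leq2\Omega^{-\gamma}.$$
Now $1/N\leq(G^\circ)'\leq N$ and $|(\Psi^\circ)'|\leq N^C\Omega$. If $M_0$ is large, each $u_i$ therefore lies in the union of $G^\circ(\{|\Psi^\circ|\leq3\Omega^{-\gamma}\})$ and $[G^\circ(1),G^\circ(1)+2/\Omega]$. By Lemma 1 this union has measure at most $\Omega^{-\beta\gamma/2}$ for $M_0$ and $\Omega$ large. The set of such $u$ is thus contained in a set of measure $\Omega^{C-k\beta\gamma/2}$. This is summable in $\Omega$ for $k$ large, and the Borel--Cantelli lemma applies. $\square$

\head{Proof of Proposition 2}
The main work is to show that the family is $\eps^{1.01}$-close to a model of size $N(1+\sqrt\eps)$.

Let $\gamma>0$ be small and take $k$, $M_0$ and $u$ from Lemma 2. Let $b_i\in(0,1)$ be the offset corresponding to $u_i$. Put $M=\max(4M_0,2/\gamma)$, so that $2N\leq\eps^{-\gamma}$, and $2N\leq\Omega^{1/M_0}$ whenever $\Omega\geq\eps^{-1/2}$.

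\emph{In this proof $X=O(Y)$ means $|X|\leq\eps^{-C\gamma}Y$ for $\eps\leq\eps_0$.} Here $C$ is absolute, while $\eps_0$ may depend on $\gamma$, $k$ and $u$. Only finitely many such constants $C$ occur, and $\gamma$ is an absolute constant chosen small with respect to all of them. We put $\ell=\eps^{-(C_1+1)\gamma}$, where the absolute constant $C_1$ is fixed in Step 2 without reference to $\ell$. Thus fixed powers of $N$ and $\ell$ are $O(1)$.

\step{Step 1: linearization}
Let $T_0(x)=w(x)$ and $\eta_0(\theta)=-\lambda w(-\theta)$. Then $\Delta\log g(x-\theta)=\Delta(\eta_0T_0)$, and
$$\Delta(\eta T)=(\eta(\theta')-\eta(\theta))(T(x')-T(x)).$$
Let $r_j$ be the ratio of the increments of $\eta$ and $\eta_0$ on $[j,j+1]$, and $s_j$ the same ratio for $T$ and $T_0$. By \eqref{close2}, both $r_js_j$ and $r_js_{j+1}$ are $1+O(\eps)$. Normalizing $s_0=1$, we get $r_j,s_j=1+O(\eps)$ for $|j|\leq4\ell$. By \eqref{close2} again, the increments of $T-T_0$ and $\eta-\eta_0$ inside $[j,j+1]$ are $O(\eps)e^{\kappa j}$ and $O(\eps)e^{-\kappa j}$, respectively. Add constants so that $T=T_0$ at the end of $[-3\ell,3\ell]$ where $e^{\kappa x}$ is smallest, and $\eta=\eta_0$ at the other end. Summing the increments, we obtain
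$$\eta(\theta)=\eta_0(\theta)+e^{-\kappa\theta}\sigma(\theta),\qquad T(x)=T_0(x)+\lambda^{-1}e^{\kappa x}\tau(x),$$
with $\sigma,\tau=O(\eps)$ on $[-3\ell,3\ell]$. Observe that
$$e^{-\kappa\theta}(T_0(x)-T_0(\theta))=\lambda^{-1}e^{\kappa x}(\eta_0(x)-\eta_0(\theta))=w(x-\theta).$$
Collecting the factors which depend on $\theta$ alone or on $x$ alone, we can write
\begin{equation}\label{rep}
P_\theta(dx)=(\alpha^+-\alpha^-)\,g(x-\theta)e^{\Xi(\theta,x)}\rho(dx)
\end{equation}
for some measure $\rho$, where
$$\Xi(\theta,x)=a(\theta)+w(x-\theta)(\sigma(\theta)-\tau(x))+\lambda^{-1}e^{\kappa(x-\theta)}\sigma(\theta)\tau(x).$$
The function $a$ is measurable, since $\eta$ is monotone. Estimates involving $a(\theta)$ are meant for $\theta$ outside a countable set.

By \eqref{close1} and an integration by parts against $1/g$,
\begin{equation}\label{rho}
e^{a(\theta)}\rho((\theta,\theta+z])=z+O(\eps),\qquad0\leq z\leq1.
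\end{equation}
Comparing overlapping intervals gives $a(\theta)-a(\theta')=O(\eps)$ for $|\theta-\theta'|\leq1/2$. After multiplying $\rho$ by a constant, we have $a=O(\eps)$ on $[-2\ell-1,2\ell+1]$. Define right-continuous functions $U$ and $V$, vanishing at $0$, by
$$dU=\rho(dx)-dx,\qquad dV=-\tau(x)\rho(dx).$$
Let $\Phi=(a,\sigma,U,V)$ on $[-2\ell,2\ell]$ and $\Phi=0$ elsewhere. Then $\Phi=O(\eps)$. Since $\eta$ and $T$ are non-decreasing and $\rho\geq0$,
\begin{equation}\label{mono}
\sigma(x)+2Nx,\quad\tau(x)+2Nx,\quad U(x)+x\quad\text{are non-decreasing on }[-2\ell,2\ell].
\end{equation}

For $|\theta|\leq\ell$ and $0\leq z\leq1$, formula \eqref{rep} gives
\begin{equation}\label{lin}
\frac{P_\theta((\theta,\theta+z])}{\alpha^+-\alpha^-}=G(z)+\mathcal L\Phi(\theta,z)+\mathcal Q(\theta,z),
\end{equation}
where, with all the integrals over $x\in(\theta,\theta+z]$ and with $s=x-\theta$,
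\begin{align*}
\mathcal L\Phi&=\int g(s)\{a(\theta)+\sigma(\theta)w(s)\}dx+\int g(s)\,dU(x)+\int g(s)w(s)\,dV(x),\\
\mathcal Q&=\int g(s)\{e^\Xi-1-\Xi+\lambda^{-1}e^{\kappa s}\sigma(\theta)\tau(x)\}\rho(dx)\\
&\qquad+\int g(s)\{a(\theta)+\sigma(\theta)w(s)\}dU(x).
\end{align*}
We always integrate by parts the terms in $dU$ and $dV$. This shows that $\mathcal Q=O(\eps^2)$. It also defines $\mathcal L\Phi(\cdot,z)$ on the whole line, as the convolution of $\Phi$ with measures of total variation at most $N^C$ carried by $[-1,0]$. Put
$$h_i(\theta)=\mathcal L\Phi(\theta,b_i),\qquad d_i=u_i-G(b_i).$$
The vector $h$ is $O(\eps)$ on $\R$, and the equivariance of the levels says that
\begin{equation}\label{eq}
h_i(\theta)=d_i-\mathcal Q(\theta,b_i),\qquad|\theta|\leq\ell.
\end{equation}

\step{Step 2: Fourier multipliers}
The operator $\mathcal L$ maps $ce^{i\omega\theta}$ to $e^{i\omega\theta}\Psi(z)$, with $y$ given by \eqref{high}. Hence $\hat h=\mathsf A\hat\Phi$, where $\mathsf A(\omega)$ is the $k\times4$ matrix sending the coefficients in \eqref{high} to $(\Psi(b_i))_i$. For $|\omega|\leq2$ we have $\mathsf A=\mathsf B\mathsf J$, where $\mathsf J$ sends these coefficients to the jet at $0$, and $\mathsf B$ sends the jet of any $y\in\mathcal Y_\omega$ to $(\Psi(b_i))_i$.

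Denote by $K_n$ constants which depend only on $n$, $k$ and the fixed cut-off functions below. The $n$-th derivative of $\mathsf A$ is bounded by $K_nN^C$, by the convolution form of $\mathcal L$. For $|\omega|\leq2$ the same holds for $\mathsf B$, and for the solution of \eqref{ode} with a given unit jet at $0$, evaluated at $z\in[-2,2]$. This follows from Cauchy's estimates on the complex disc $|\omega|\leq3$.

Suppose that $\Omega$ is an integer such that
\begin{equation}\label{Omega}
\eps^{-1/2}\leq\Omega\leq\eps^{-2},\qquad\max_i|d_i|\leq\Omega^{-1-2\gamma}.
\end{equation}
By Lemma 2, the singular values of $\mathsf A$ for $1\leq|\omega|\leq\Omega$, and those of $\mathsf B$ for $|\omega|\leq2$, are at least $\eps^{2\gamma}$. On these ranges the left inverses $\mathsf A^+=(\mathsf A^*\mathsf A)^{-1}\mathsf A^*$ and $\mathsf B^+=(\mathsf B^*\mathsf B)^{-1}\mathsf B^*$ have $n$-th derivatives bounded by $K_n\eps^{-C\gamma(n+1)}$. So there is an absolute constant $C_1$ such that each of the smooth, compactly supported multipliers $m$ used below satisfies
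$$\|m^{(n)}\|_{L^2}\leq K_nB\,\eps^{-C_1\gamma(n+1)},\qquad n\geq0,$$
with a number $B\leq\eps^{-5}$ which we shall indicate. Let $\check m$ be the inverse Fourier transform of $m$. If $|v|\leq1$ on $\R$, then
\begin{equation}\label{mult}
(\check m*v)(\theta)=O\Big(B\operatorname*{ess\,sup}_{|\theta'-\theta|\leq\ell/10}|v(\theta')|+\eps^{10}\Big).
\end{equation}
Indeed, by the Plancherel and Cauchy--Schwarz formulas the integral of $|\check m|$ over $[-\ell/10,\ell/10]$ is $O(B)$. Over the complement it is at most $10^nK_nB\ell^{1/2}\eps^{-C_1\gamma}\eps^{n\gamma}$, and we take $n$ large. In what follows $\chi$ is a smooth even function supported in $(-2,2)$ and equal to $1$ on $[-1,1]$.

\step{Step 3: correction of the model}
By \eqref{close1} we have $|d_i|\leq\eps$, so \eqref{Omega} holds with $\Omega=\lceil\eps^{-1/2}\rceil$. The multiplier $m=\chi\,(I-\mathsf B\mathsf B^+)$, for which $B=1$, satisfies $m\mathsf A=0$. Hence $\check m*h=0$, and \eqref{mult} applied to $h-d$ gives $m(0)d=O(\eps^2)$. This means that
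$$d_i=\int_0^{b_i}gy+O(\eps^2)$$
for the real function $y\in\mathcal Y_0$ with jet $\mathsf B^+(0)d=O(\eps)$. By \eqref{ode}, $y''=(v_0+v_1z)e^{\kappa z}$ with $v_0,v_1=O(\eps)$. Consider the model $\tilde g$ with parameters
$$p_0+y(0),\qquad p_1+y'(0),\qquad\lambda-v_0,\qquad\kappa-v_1/\lambda.$$
Then $\log\tilde g=\log g+y+O(\eps^2)$ on $[-2,2]$. So $\tilde g$ has size $N(1+\sqrt\eps)$, the family is $O(\eps)$-close to it, and $u_i-\int_0^{b_i}\tilde g=O(\eps^2)$.

We now repeat Steps 1 and 2 with $\tilde g$, and drop the tilde. All the estimates remain valid, and in addition $d=O(\eps^2)$. Therefore $h=O(\eps^2)$ on $[-\ell,\ell]$, and \eqref{Omega} holds with $\Omega=\lceil\eps^{-7/4}\rceil$.

\step{Step 4: high frequencies}
Write $\Phi=\Phi^\flat+\Phi^\sharp$, where $\Phi^\flat=\check\chi*\Phi$. The function $\Phi^\flat$ and its first two derivatives are $O(\eps)$. Let $\zeta$ be a smooth probability density supported in $[-1,1]$, and let $\zeta_r(x)=\zeta(x/r)/r$. For $\eps^{14/9}\leq r\leq1$ and $j=-1,0,1$ put
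$$m_j(\omega)=(i\omega)^j\,\hat\zeta(r\omega)(1-\chi(\omega))\chi(2\omega/\Omega)\,\mathsf A^+(\omega).$$
For these multipliers we can take $B=1$, $r^{-1/2}$ and $r^{-3/2}$, respectively. Since $r\Omega\geq\eps^{-7/36}$ and $\hat\zeta$ decreases rapidly, the frequencies $|\omega|\geq\Omega/2$ are negligible, and
\begin{equation}\label{inv}
(\zeta_r*\Phi^\sharp)^{(j)}=\check m_j*h+O(\eps^{10}),\qquad j=0,1.
\end{equation}

Suppose that $\Phi^\sharp=O(\delta)$ on an interval $I\subset[-\ell,\ell]$, where $\eps^{14/9}\leq\delta\leq\eps$. The estimates that follow lose in all at most $\ell/5$ at each end of $I$. We have $\Phi(\theta)-\Phi(\theta')=O(\eps|\theta-\theta'|+\delta)$, and we claim that
\begin{equation}\label{modulus}
h(\theta)-h(\theta')=O(\eps^2|\theta-\theta'|+\eps\delta),\qquad|\theta-\theta'|\leq1.
\end{equation}
By \eqref{eq} this is a statement about $\mathcal Q$. In the first integral defining $\mathcal Q$, keep $x$, and hence $\tau(x)$, fixed. The integrand is $O(\eps^2)$ and changes by $O(\eps^2|\theta-\theta'|+\eps\delta)$. The domain of integration changes by a set of $\rho$-measure $O(|\theta-\theta'|+\delta)$. The second integral is bilinear in $(a,\sigma)$ and $U$ after integration by parts. This proves \eqref{modulus}.

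Thus $\bar h=\zeta_{\delta/\eps}*h$ satisfies $\bar h'=O(\eps^2)$ and $h-\bar h=O(\eps\delta)$ on the interval considered. Both functions are bounded by $1$ on $\R$. Since $\check m_j*h=\check m_{j-1}*\bar h'+\check m_j*(h-\bar h)$, formulas \eqref{mult} and \eqref{inv} give
\begin{align}
\zeta_r*\Phi^\sharp&=O(\eps^2+r^{-1/2}\eps\delta),\label{est0}\\
(\zeta_r*\Phi^\sharp)'&=O(r^{-1/2}\eps^2+r^{-3/2}\eps\delta).\label{est1}
\end{align}

For $\delta\geq\eps^{4/3}$ take $r=(\eps\delta)^{2/3}$, so that \eqref{est0} is $O(r)$. By \eqref{mono}, the value $\sigma^\sharp(x)$ lies between $(\zeta_r*\sigma^\sharp)(x-r)$ and $(\zeta_r*\sigma^\sharp)(x+r)$, up to $O(r)$, and the same is true for $U^\sharp$. So $\sigma^\sharp,U^\sharp=O(r)$ at every point. Then intervals of length $r$ have $\rho$-measure $O(r)$, so $V$ varies by $O(r)$ on them. So does $a$, as one sees by solving $\mathcal L\Phi(\theta,b_1)=O(\eps^2)$ for $a(\theta)$, whose coefficient is $G(b_1)\geq u_1/2$. With \eqref{est0} this shows that $\Phi^\sharp=O((\eps\delta)^{2/3})$. Applying this first with $\delta=\eps$ and then with $\delta=\eps^{4/3}$, we obtain
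\begin{equation}\label{sharp}
\Phi^\sharp=O(\eps^{14/9})\quad\text{on }[-3\ell/5,3\ell/5].
\end{equation}

Now use \eqref{est1} with $\delta=\eps^{14/9}$ and $r=\eps^{1.02}$. Since $23/9-1.53>1.02$, it gives $(\zeta_r*\Phi^\sharp)'=O(r)$. Therefore
$$\frac{\int\zeta_r(x-x')\tau(x')\rho(dx')}{\int\zeta_r(x-x')\rho(dx')}=\frac{-(\zeta_r*V)'(x)}{1+(\zeta_r*U)'(x)}=-(V^\flat)'(x)+O(r).$$
The left side is a mean value of $\tau$ on $[x-r,x+r]$. By \eqref{mono},
\begin{equation}\label{tau}
\tau=-(V^\flat)'+O(\eps^{1.02})\quad\text{on }[-2,2].
\end{equation}

\step{Step 5: low frequencies}
Put
$$Y(\theta,z)=a^\flat(\theta)+\sigma^\flat(\theta)w(z)+(U^\flat)'(\theta+z)+w(z)(V^\flat)'(\theta+z).$$
Its Fourier transform in $\theta$ is the function \eqref{high} with coefficients $\chi\hat\Phi$. This is the element of $\mathcal Y_\omega$ with jet $\chi\mathsf J\hat\Phi=\chi\mathsf B^+\hat h$. So \eqref{mult}, with $B=1$, gives $Y=O(\eps^2)$ for $|\theta|,|z|\leq2$.

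Since $\mathcal L\Phi^\flat(\theta,z)=\int_0^zg(s)Y(\theta,s)ds$, it follows from \eqref{lin} and \eqref{sharp} that the left side of \eqref{close1} is $O(\eps^{14/9})$ for $|\theta|\leq2$. By \eqref{sharp} and \eqref{tau},
$$\Xi(\theta,x)=Y(\theta,x-\theta)+a(\theta)-a^\flat(\theta)-(U^\flat)'(x)+O(\eps^{1.02})$$
for all $\theta,x\in[-2,2]$. The left side of \eqref{close2} equals $|\Delta\Xi|$, so it is $O(\eps^{1.02})$ for points in a subinterval of $[-2,2]$ of length $2$. The hypotheses are invariant under a simultaneous translation of $\theta$ and $x$. Hence the same estimates hold around every integer, with the same corrected model. For $\gamma$ small, the family is thus $\eps^{1.01}$-close to this model.

\step{Step 6: iteration}
If $\eps_0$ is small, the pair $\eps^{1.01}$, $N(1+\sqrt\eps)$ again satisfies the hypothesis. Iterating, we get models of bounded size to which the family is arbitrarily close. Along a subsequence their parameters converge, and the family is $0$-close to the limit $g$. As in Step 1, we can then normalize $\eta=\eta_0$ and $T=T_0$ on $\R$, and \eqref{rho} holds without error. So $\rho$ is a multiple of the Lebesgue measure, and $P_\theta(dx)\propto g(x-\theta)dx$ for every $\theta$. In particular $g$ is integrable. If $Z$ has density proportional to $g$, then $Z$ is Gaussian when $\kappa=0$, and $e^{\kappa Z}$ has a gamma law when $\kappa\neq0$. $\square$

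\medskip
For the degenerate limit we need one more lemma. Call a number $\xi$ \emph{good} if there is a $c$ such that, for every integer $p\geq1$, the numbers $m_1+m_2\xi$ with $m_1,m_2\in\mathbb Z$ and $0\leq m_2\leq p$ meet every interval of length $cp^{-1/2}$. Almost every $\xi$ is good. Indeed, almost surely the denominators of its continued fraction satisfy $q_{j+1}\leq q_j^2$ for large $j$ (Khinchin (1964)), and the first $q_j$ multiples of $\xi$ modulo $1$ leave no gap longer than $3/q_j$.

\head{Lemma 3}
Let $\psi$ be non-decreasing on $\R$, let $d_1,d_2>0$ and $0<\delta\leq1$. Suppose that $|\psi(x+d_j)-\psi(x)-c_j|\leq\delta$ for $j=1,2$ and $x$ outside a countable set. Put $s=c_1/d_1$. Then $|c_2-sd_2|\leq\delta(1+d_2/d_1)$. If moreover $1/K\leq d_1\leq K$ and $|d_2-\xi d_1|\leq\delta$ for a good $\xi$, then
$$|\psi(x+y)-\psi(x)-sy|\leq c(1+|s|)\delta^{1/3},\qquad x\in\R,\ |y|\leq K,$$
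where $c$ depends only on $\xi$ and $K$.

\head{Proof of Lemma 3}
Every limit point of $\psi(x)/x$ at $+\infty$ is within $\delta/d_j$ of $c_j/d_j$, which gives the first assertion. Let $p=\lceil\delta^{-2/3}\rceil$, and let $c$ denote constants depending on $\xi$ and $K$. Each $y\in[-K,K]$ lies strictly between two numbers of the form $y'=m_1d_1+m_2d_2$, with $|m_1|,|m_2|\leq cp$, whose distance is at most $c(p^{-1/2}+p\delta)\leq c\delta^{1/3}$. For these numbers $|\psi(x+y')-\psi(x)-sy'|\leq cp\delta$ outside a countable set of $x$. Monotonicity gives the result for all $x$. $\square$

\head{Proof of Theorem 1}
Put $\alpha^-=\min(\alpha_1,\alpha_2)$ and $\alpha^+=\max(\alpha_1,\alpha_2)$. Almost every sequence has the following properties, together with the reflected sequence $(1-\alpha_j)$.
\begin{itemize}
\item[1)] Its terms are distinct and dense in $(0,1)$.
\item[2)] Its first $k$ terms in $(\alpha^-,\alpha^+)$ define a vector $u$ for which Proposition 2 holds.
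\item[3)] For any three terms $\alpha<\alpha'<\alpha''$, the number $\log(\alpha''/\alpha)/\log(\alpha'/\alpha)$ is good.
\end{itemize}
Fix such a sequence. Suppose that for every $n$ there is a non-classical family for which $\alpha_1,\ldots,\alpha_n$ are equivariant. We omit the index $n$ from these families. By affine changes of $x$ and $\theta$ we give $\alpha^-$ and $\alpha^+$ the offsets $0$ and $1$, so that the families are of type $u$ for $n$ large. We shall show that one of them satisfies the hypothesis of Proposition 2, which is a contradiction.

\step{Step 1: the limit law}
For given $z$, all the numbers $P_\theta((-\infty,\theta+z])$, $\theta\in\R$, lie between two consecutive points of $\{0,\alpha_1,\ldots,\alpha_n,1\}$. So, along a subsequence, the law of $X-\theta$ under $P_\theta$ converges to a probability $\nu$ on $[-\infty,\infty]$. The distribution functions converge at each continuity point, uniformly in $\theta$. Each of the sets $[-\infty,0]$, $[0,1]$ and $[1,\infty]$ has positive $\nu$-measure.

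Let $\theta<\theta'$, and let the interval $I$ lie to the left of the interval $J$. By \eqref{EF},
\begin{equation}\label{cross}
P_\theta(I)P_{\theta'}(J)=\int_I\int_Je^{(\eta(\theta')-\eta(\theta))(T(x')-T(x))}P_\theta(dx')P_{\theta'}(dx).
\end{equation}
The exponent is non-negative. In the limit we get, for $s>0$,
\begin{equation}\label{TP}
\nu(I)\nu(J-s)\geq\nu(J)\nu(I-s).
\end{equation}
If $\nu$ charged $+\infty$, then shrinking $J$ to this point would give $\nu(I)\geq\nu(I-s)$ for all bounded intervals $I$, and so $\nu(\R)=0$. The same argument applies at $-\infty$. Hence $\nu$ is a law on $\R$, and it is not a point mass.

Splitting $I\cup J$ into three intervals shows that \eqref{TP} also holds when $J$ is a translate of $I$ to the right which overlaps it. Thus $f_r(z)=\nu((z,z+r])/r$ satisfies
$$f_r(z)f_r(z+s'-s)\geq f_r(z+s')f_r(z-s),\qquad s,s'>0,$$
and is a log-concave density. A weak limit of log-concave laws on $\R$ is a point mass or has a log-concave density (Borell (1974)). So $\nu$ has a log-concave density $f$, which is positive and continuous on an open interval $W$ and zero outside. We have $\nu((-\infty,0])=\alpha^-$ and $\nu((-\infty,1])=\alpha^+$, so $[0,1]\subset W$. The convergence of the distribution functions is uniform in $(\theta,z)$.

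For $I=[\theta,\theta']$ and $J=[x,x']$ put
$$R(I,J)=(\eta(\theta')-\eta(\theta))(T(x')-T(x)).$$
Suppose that $J-I\subset W$. Apply \eqref{cross} to two short intervals just outside the ends of $J$, and then to two just inside. This bounds $R(I,J)$ from above and from below, and shows that
\begin{equation}\label{Rlim}
R(I+v,J+v)\to\Delta\log f(x-\theta)\quad\text{uniformly in }v\in\R.
\end{equation}
Now $R(I,J)R(I+s,J+s)=R(I,J+s)R(I+s,J)$. Take $I=[0,r]$ and $J=[z,z+r]$. It follows that the continuous non-negative function
$$\varphi_r(z)=2\log f(z)-\log f(z-r)-\log f(z+r)$$
satisfies $\varphi_r(z)^2=\varphi_r(z+s)\varphi_r(z-s)$ on the interval where it is defined. So it is zero or a positive multiple of an exponential. As $r\to0$, $\varphi_r/r^2$ converges to the locally finite measure $-(\log f)''$ on $W$. If this measure is not zero, the exponents must stay bounded. Therefore
$$(\log f)''=-\lambda e^{\kappa z}\quad\text{on }W,\qquad\text{for some }\lambda\geq0,\ \kappa\in\R.$$

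\step{Step 2: the case $\lambda>0$}
Here $f/(\alpha^+-\alpha^-)$ agrees on $W$ with a model $g$. By \eqref{Rlim}, for a short interval $J$ and small $s$, the ratio of the increments of $T$ on $J+v+s$ and $J+v$ tends to $e^{\kappa s}$, uniformly in $v$. By iteration this is true for every $s$. Hence \eqref{Rlim} holds, with $g$ in place of $f$, for all short intervals $I$ and $J$, and by additivity for all compact intervals. By monotonicity the convergence is uniform for $I,J\subset[0,2]$. So the families are $\eps_n$-close to the fixed model $g$, with $\eps_n\to0$, and Proposition 2 applies.

\step{Step 3: the case $\lambda=0$}
Now $\log f$ is affine on $W$, so $W\neq\R$. Put $R_r(\theta,x)=R([\theta,\theta+r],[x-2r,x+2r])$. By \eqref{Rlim}, $R_r(\theta,\theta+z)\to0$ if $[z-3r,z+2r]\subset W$. On the other hand, $R_r(\theta,\theta+z)\to\infty$ if $z$ is a finite end of $W$. To see this, use \eqref{cross} with $\theta'=\theta+r$ and $J=I+r$, where $I-\theta$ is $(z-r,z]$ at a right end and $(z,z+r]$ at a left end. The left side has a positive limit, while $P_\theta(J)P_{\theta'}(I)\to0$. Both limits of $R_r$ are uniform in $\theta$.

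If $W=(z-s,z+s)$ were bounded, these limits would contradict, for small $r$, the identity
$$R_r(0,z+s)R_r(s,z)=R_r(0,z)R_r(s,z+s).$$
So $W$ is a half-line. Passing if necessary to the reflected families and levels, we may assume that it is unbounded below. After a change of scale and origin which does not depend on $n$, we have $f(z)=e^z$ on $W=(-\infty,0)$. The offset of each fixed level $\alpha$ then tends to $\log\alpha$, and the offsets of $\alpha^\pm$ equal $\log\alpha^\pm$.

The ratios $R_1(x,x-4)/R_1(x,x)$ and $R_1(\theta+4,\theta)/R_1(\theta,\theta)$ tend to $0$ uniformly. So for large $n$ the increments of $T$ decrease geometrically to the left, and those of $\eta$ to the right. We normalize $T(-\infty)=\eta(+\infty)=0$ and put $t=-\eta$. Then
$$0<T(x)\leq2(T(x)-T(x-4)),\qquad0<t(\theta)\leq2(\eta(\theta+4)-\eta(\theta)).$$
By \eqref{Rlim}, for every fixed $D>0$,
$$\Pi(D):=\sup_\theta t(\theta)T(\theta-D)\to0.$$
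Moreover $t(\theta)T(\theta+2)\geq R_1(\theta,\theta)\geq1$ for large $n$. Multiplying $t(\theta)T(\theta-D-D'-2)$ by $t(\theta-D-2)T(\theta-D)\geq1$, we get
\begin{equation}\label{submult}
\Pi(D+D'+2)\leq\Pi(D)\Pi(D').
\end{equation}

Define the finite, positive and non-decreasing functions
$$H(x)=\mu((-\infty,x]),\qquad\bar T(x)=\frac1{H(x)}\int_{(-\infty,x]}T\,d\mu,$$
and define $E$ by $P_\theta((-\infty,x])=H(x)e^{-A(\theta)-E(\theta,x)}$. For an equivariant level $\alpha$ with offset $b$, and $\theta$ outside a countable set,
\begin{equation}\label{deg}
\log H(\theta+b)-A(\theta)-E(\theta,\theta+b)=\log\alpha.
\end{equation}
Since $e^{-E(\theta,x)}$ is the $\mu$-mean of $e^{-t(\theta)T}$ on $(-\infty,x]$, we have, for $x\leq\theta-D$ and large $n$,
\begin{equation}\label{E}
0\leq E(\theta,x)\leq\Pi(D),\qquad E(\theta,x)=t(\theta)\bar T(x)\{1+O(\Pi(D))\}.
\end{equation}
From here on $O$ has its usual meaning as $n\to\infty$. It is uniform in $x$, in $\theta$ outside a countable set, and in $y,z$ in fixed bounded sets.

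\step{Step 4: a very close model when $\lambda=0$}
Fix $D>12$, to be chosen at the end. Take three terms $\alpha<\alpha'<\alpha''$ of the sequence with logarithms in $(-D-1,-D)$. For large $n$ their offsets $b<b'<b''$ lie in the same interval. Put $d_1=b'-b$ and $d_2=b''-b$. By \eqref{deg} and \eqref{E}, the first hypothesis of Lemma 3 holds for $\psi=\log H$, with $c_1=\log(\alpha'/\alpha)$, $c_2=\log(\alpha''/\alpha)$ and error $\Pi(D)$. Hence
\begin{equation}\label{ratio}
d_2=\xi d_1+O(\Pi(D)),
\end{equation}
where $\xi=c_2/c_1$ is good and does not depend on $n$. So the second part of Lemma 3 applies too.

Use the same argument with $6D+22$ in place of $D$. By \eqref{submult}, $\Pi(6D+22)\leq\Pi(D+2)^6$. So Lemma 3 and \eqref{deg} give numbers $s\to1$ and $c\to0$ such that
\begin{equation}\label{H}
\log H(\theta+z)-A(\theta)=c+sz+O(\Pi(D+2)^2).
\end{equation}
In particular $H(x-1)\leq H(x)/2$ for large $n$, whence
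\begin{equation}\label{Tbar}
T(x-1)/2\leq\bar T(x)\leq T(x).
\end{equation}

Return to the three offsets in $(-D-1,-D)$. By \eqref{deg} and \eqref{H}, $E(\theta,\theta+b)$ differs from a constant $E_b$ by $O(\Pi(D+2)^2)$. By \eqref{E}, \eqref{Tbar} and monotonicity, its essential supremum is at least $\Pi(D+2)/3$. So $E_b\geq\Pi(D+2)/4$, and
\begin{equation}\label{tT}
\log t(\theta)+\log\bar T(\theta+b)=\log E_b+O(\Pi(D)).
\end{equation}
The same holds for $b'$ and $b''$. Subtracting these relations and using \eqref{ratio}, we can apply Lemma 3 to $\log\bar T$. There is a number $\kappa$, now depending on $n$, such that
\begin{equation}\label{kappa}
\log\bar T(x+y)-\log\bar T(x)=\kappa y+O((1+|\kappa|)\Pi(D)^{1/3}).
\end{equation}
We also know that
\begin{equation}\label{two}
t(\theta)\bar T(\theta+3)\geq1/2,\qquad t(\theta)\bar T(\theta-1)\leq\Pi(1)\to0.
\end{equation}
Hence $\kappa\to+\infty$. By \eqref{Tbar}, \eqref{kappa} and \eqref{two}, for large $n$,
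$$\Pi(D)\leq2\sup_\theta t(\theta)\bar T(\theta-D+1)\leq e^{-\kappa(D-3)}.$$
Since $D>12$, the errors in \eqref{H}, \eqref{tT} and \eqref{kappa} are all $O(\delta)$, where $\delta=e^{-\kappa D/4}$. So
$$t(\theta)\bar T(\theta+z)=\lambda_1e^{\kappa z}(1+O(\delta)),$$
where $e^{-4\kappa}\leq\lambda_1\leq e^\kappa$ by \eqref{two}. Together with \eqref{H}, this shows that the $\mu$-mean of $t(\theta)T$ on $(\theta+z,\theta+z+r]$, for $r=\sqrt\delta$, is
$$\lambda_1e^{\kappa z}\,\frac{e^{(\kappa+s)r}-1+O(\delta)}{e^{sr}-1+O(\delta)}=\lambda_2e^{\kappa z}(1+O(\kappa\sqrt\delta)),\qquad\lambda_2=\lambda_1\Big(1+\frac\kappa s\Big).$$
By the monotonicity of $T$ and $t$ we conclude that, for every $\theta$,
\begin{equation}\label{fin1}
\eta(\theta)T(\theta+z)=-\lambda_2e^{\kappa z}(1+O(\kappa\sqrt\delta)).
\end{equation}
On $[\log\alpha^-,\log\alpha^+]$ the left side tends to $0$, so $\lambda_2e^{\kappa z}$ does too. For $z<z'$ in this interval, \eqref{H}, \eqref{fin1} and an integration by parts give
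\begin{equation}\label{fin2}
P_\theta((\theta+z,\theta+z'])=\int_z^{z'}s\exp\{c+sy-\lambda_2e^{\kappa y}\}dy+O(\kappa\sqrt\delta).
\end{equation}

Go back to the coordinates in which $\alpha^-$ and $\alpha^+$ have the offsets $0$ and $1$. The density in \eqref{fin2}, divided by $\alpha^+-\alpha^-$, becomes a model. By \eqref{fin1} and \eqref{fin2} there is a constant $C_0$, depending only on $\alpha^-$ and $\alpha^+$, such that for large $n$ this model has size $N=e^{C_0\kappa}$ and the family is $\eps$-close to it, with
$$\eps=e^{C_0\kappa}\sqrt\delta=e^{(C_0-D/8)\kappa}.$$
The constants in the $O$ terms depend on $D$, but they are absorbed because $\kappa\to\infty$. Choose $D>\max(12,8C_0(M+1))$. Then $\eps\leq\min(\eps_0,N^{-M})$ for large $n$, and Proposition 2 applies in this case as well. $\square$

\head{Proof of Theorem 2}
Let $F(t,x)$ be the distribution function of $\phi(Y)$ when $Y\sim Q_t$. If $0<F(t,x)<1$, then $F(\cdot,x)$ is continuous and decreases strictly from $1$ to $0$ on $\Theta$. At a finite end of $\Theta$ this holds because $\Theta$ is open, so that $L(t)\to\infty$ there.

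For $\alpha<\alpha'$ in $S$, choose $(t,x)$ with $\alpha<F(t,x)<\alpha'$. This shows that the constant $\phi(q_{\alpha'})-\phi(q_\alpha)$ is positive. If the support of $\phi(Y)$ had a finite end, all the quantiles would converge to it at the corresponding end of $\Theta$. So the support is unbounded on both sides. For every $x\in\R$ and every level $\alpha$ there is then a unique $t_\alpha(x)$ with $F(t_\alpha(x),x)=\alpha$, and $\phi(q_\alpha(t))\leq x$ if and only if $t\leq t_\alpha(x)$.

Fix $\alpha_0\in S$, and put $b_\alpha=\phi(q_\alpha)-\phi(q_{\alpha_0})$ and $\eta=t_{\alpha_0}$. The last equivalence gives $t_\alpha(\theta+b_\alpha)=\eta(\theta)$, that is $F(\eta(\theta),\theta+b_\alpha)=\alpha$, for $\alpha\in S$. So the laws $P_\theta$ with distribution functions $F(\eta(\theta),\cdot)$ form a family \eqref{EF}, with $T=\phi^{-1}$, for which all the levels in $S$ are equivariant. Since $S$ is rigid, this family is classical.

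Computing $\log(dP_1/dP_0)$, we find that $\phi^{-1}(x)$ is an affine function of $x$ in the Gaussian case, and of $e^{x/d}$ in the case $Z=c+d\log Y'$ with $Y'$ gamma. Hence $Q_{\eta(0)}$ is Gaussian or an affine image of a gamma law, and so is every $Q_t$. If $\phi(x)=x$ only the first case can occur. If $\phi=\log$ only the second can occur, with $d=1$, and then $Q_t$ is a gamma law. $\square$

\section{References}

\noindent\textsc{Bar-Lev, S.K., Hoessly, L.} (2026), Exact two-sided p-values in natural exponential families: coincidence, non-uniqueness, and sample-size stability, arXiv:2608.28221.

\vspace{3mm}\noindent\textsc{Barnes, L.P., Dytso, A., Liu, J., Poor, H.V.} (2023), $L^1$ estimation: on the optimality of linear estimators, arXiv:2309.09129.

\vspace{3mm}\noindent\textsc{Borell, C.} (1974), Convex measures on locally convex spaces, \textit{Ark. Mat.} \textbf{12}, pp. 239-252.

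\vspace{3mm}\noindent\textsc{Borges, R., Pfanzagl, J.} (1965), One-parameter exponential families generated by transformation groups, \textit{Ann. Math. Statist.} \textbf{36}, pp. 261-271.

\vspace{3mm}\noindent\textsc{Deny, J.} (1960), Sur l'\'equation de convolution $\mu=\mu*\sigma$, \textit{S\'eminaire Brelot-Choquet-Deny (Th\'eorie du Potentiel)} \textbf{4}, Expos\'e 5.

\vspace{3mm}\noindent\textsc{Dynkin, E.B.} (1951), Necessary and sufficient statistics for a family of probability distributions (in Russian), \textit{Uspekhi Mat. Nauk} \textbf{6}(1), pp. 68-90.

\vspace{3mm}\noindent\textsc{Ferguson, T.S.} (1962), Location and scale parameters in exponential families of distributions, \textit{Ann. Math. Statist.} \textbf{33}, pp. 986-1001.

\vspace{3mm}\noindent\textsc{Khinchin, A.Ya.} (1964), \textit{Continued Fractions}, University of Chicago Press.

\vspace{3mm}\noindent\textsc{Letac, G., Mattner, L., Piccioni, M.} (2018), The median of an exponential family and the normal law, \textit{Statist. Probab. Lett.} \textbf{133}, pp. 38-41.

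\vspace{3mm}\noindent\textsc{Lindley, D.V.} (1958), Fiducial distributions and Bayes' theorem, \textit{J. Roy. Statist. Soc. Ser. B} \textbf{20}, pp. 102-107.

\vspace{3mm}\noindent\textsc{Moser, J.} (1990), On commuting circle mappings and simultaneous Diophantine approximations, \textit{Math. Z.} \textbf{205}, pp. 105-121.

\vspace{3mm}\noindent\textsc{Piccioni, M., Ko\l odziejek, B., Letac, G.} (2020), Location and scale behaviour of the quantiles of a natural exponential family, \textit{ESAIM Probab. Stat.} \textbf{24}, pp. 244-251.

\vspace{3mm}\noindent\textsc{Schoenberg, I.J.} (1951), On P\'olya frequency functions I, \textit{J. Analyse Math.} \textbf{1}, pp. 331-374.

\end{document}
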